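\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\mlow}{\underline{m}}
\newcommand{\mupp}{\overline{m}}
\DeclareMathOperator{\interior}{int}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\title{Self-concordant barrier interior point methods\\
need exponentially many iterations: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Allamigeon, Gaubert and Vandame [STOC, 2022] constructed a linear program with $n$ variables and $2n$ constraints on which every self-concordant barrier interior point method performs at least $2^n-1$ iterations. Their proof determines the tropical limit of the central path as a parameter $t$ tends to infinity. We give a short, self-contained proof of the same bound for the same program, in which neither the central path nor any proxy for it is computed. We show that the step crossing a certain hyperplane separates the trajectory into two parts, each of which must cross the next hyperplane, and we conclude by induction. The argument applies as soon as $t$ exceeds an explicit polynomial in $n$, the complexity value of the barrier and the width of the neighborhood of the central path.
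\end{abstract}

\section{Introduction}

Interior point methods (IPMs) owe their generality to the self-concordant barriers of Nesterov and Nemirovskii~\cite{NN94}. To minimize a linear function $\langle c,x\rangle$ over a convex body $\mathcal K$, one chooses such a barrier $f$ and considers, for $\eta>0$, the problem
\[
\text{Minimize}\enspace \eta\langle c,x\rangle+f(x)\enspace\text{subject to}\enspace x\in\interior\mathcal K\,.
\]
Its solution $\Ccal(\eta)$ traces the \emph{central path}, which leads to an optimum as $\eta$ grows. Each iteration of an IPM moves along a line segment that stays close to this path. The trajectory is thus a polygonal curve, and counting iterations amounts to counting its segments.

In linear programming, the classical bounds on this number involve the bitsize $L$ of the input. A strongly polynomial algorithm, as sought in Smale's ninth problem~\cite{Sma98}, would need a bound that is polynomial in the numbers of variables and constraints alone. Allamigeon, Benchimol, Gaubert and Joswig~\cite{ABGJ18} ruled out such a bound for the logarithmic barrier. Allamigeon, Gaubert and Vandame~\cite{AGV22} then ruled it out for all self-concordant barriers.

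\paragraph{Contributions.}
We give an elementary proof of the main result of~\cite{AGV22}. Let $n\geq2$, $t>1$ and $u_k:=3\cdot2^{k-2}-1$. The linear program of that paper is
\begin{equation}\label{eq:cex}
\begin{array}{rl}
\text{Minimize} & x_n\\[1ex]
\text{subject to} & \displaystyle
t^{-u_i}\sum_{j=1}^{i-1}x_j+t^{-u_{i+1}+1}x_i\leq\sum_{j=i+1}^{n-1}t^{-u_j}x_j+x_n+t^{-u_n}\qquad(1\leq i<n)\\[3ex]
& x_1+\dots+x_n\leq1\\[1ex]
& 0\leq x_1\leq\dots\leq x_{n-1}\leq t^{u_n}x_n\,.
\end{array}\tag{$\mathrm{CEX}_n(t)$}
\end{equation}

\begin{theorem}[{\cite[Theorems~1 and~25]{AGV22}}]\label{th:intro}
For $t$ large enough, a self-concordant barrier IPM applied to~\eqref{eq:cex} cannot bring the objective value from $\Omega(1)$ down to $t^{-2u_n}$, nor therefore to $2^{-2L}$, in fewer than $2^n-1$ iterations.
\end{theorem}

As in~\cite{AGV22}, the statement concerns any method whose trajectory lies in a multiplicative neighborhood of the central path. Theorem~\ref{th:main} is its precise form. It also shows that, for a neighborhood of fixed width and a barrier of complexity value $\vartheta$, one can take $t=O(n^2\vartheta^2)$. The threshold that~\cite[\S4.2]{AGV22} indicates for its own argument is doubly exponential.

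The proof runs as follows. The constraints bound each variable $x_i$, $i<n$, by three affine functions of the form
\[
p\,,\qquad q\,,\qquad (p+q)/t\,.
\]
Near the central path, $x_i$ is within a fixed factor of the least of the three. A one-line identity shows that along a segment, $x_i$ must then stay within a fixed factor of \emph{one and the same} function. For a segment that meets the hyperplane $p=q$, this can only be the third. Once that segment is removed, the two remaining parts of the trajectory satisfy the hypothesis we started from, with the index lowered by one and with the same constants. The lower bounds $N_i$ obtained in this way satisfy $N_{i+1}=2N_i+1$.

\paragraph{Related work.}
The proof in~\cite{AGV22} starts from two-sided estimates on the Hessian of the barrier, and derives a uniform convergence theorem for the logarithmic images of central paths. It then identifies the tropical limit of the feasible set by means of nonarchimedean geometry, computes the tropical central path, and applies a result of~\cite{ABGJ18} on approximation by tropical segments. The convergence theorem is of independent interest; we neither use nor reprove it. The picture behind our induction, two copies of a path joined by one more segment as in the cube of Klee and Minty~\cite{KM72}, is due to~\cite{AGV22}.

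The part of that proof that concerns barriers already has simple replacements. Zong, Lee and Yue~\cite[Theorem~1]{ZLY22} compared the central paths of any two barriers by means of inscribed and circumscribed ellipsoids. Allamigeon, Dadush, Loho, Natura and V\'egh~\cite[\S10]{ADL25} compared every central path with the \emph{max central path}, which records the maximum of each coordinate over a sublevel set of the objective. Proposition~\ref{prop:dominant} is a version of these results, and is not new. Lemma~\ref{lemma:segment} is in the spirit of the ``polarization'' of~\cite{ADL25}, by which each variable follows a single regime along a segment close to the central path.

The simplest earlier route to an exponential bound that we know of combines~\cite[\S10]{ADL25} with the recent direct analysis by Kaul and V\'egh~\cite[\S3]{KV26} of the program of~\cite{ABGJ18}. They describe the max central path by a recursion of minima and sums, replace the sums by maxima, solve the resulting folding recursion in closed form, and estimate the error of linear interpolation of the solution, which is close to a square root. For a program with $2h$ variables and $3h+1$ constraints, this gives $2^{h-4}/(h+\log_2K)$ segments, where $K$ is the approximation factor. It does not give Theorem~\ref{th:intro}, which concerns another program and in which the bound doubles with every variable. A similar fold underlies our Section~\ref{sec:lower}. However, we apply it to the points of the trajectory themselves, and the intermediate value theorem locates the segments. There is then no recursion to solve, no accumulation of errors and no interpolation estimate. This argument, and the feasible point of Lemma~\ref{lemma:test} that connects it to~\eqref{eq:cex}, are what the present paper adds.

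\paragraph{Outline.}
Section~\ref{sec:barrier} proves the only property of barriers that we need. Section~\ref{sec:lower} contains the induction. Section~\ref{sec:cex} applies both to~\eqref{eq:cex} and completes the proof of Theorem~\ref{th:intro}. The appendix, on which the proof does not depend, checks that the usual neighborhoods of the central path are contained in multiplicative ones.

\paragraph{General notation.}
We set $[n]:=\{1,\dots,n\}$, and compare vectors entrywise. The feasible set of~\eqref{eq:cex} is denoted by $\Pcal$. It is a polytope with $0\in\Pcal\subset\R^n_{\geq0}$, and $(\varepsilon,2\varepsilon,\dots,(n-1)\varepsilon,1/2)$ is an interior point for small $\varepsilon>0$. The \emph{polygonal curve} $(x^0,\dots,x^N)$ is the union of the $N$ segments $[x^{k-1},x^k]$, or the point $x^0$ if $N=0$. Its \emph{ends} are $x^0$ and $x^N$.

\section{A dominance property of self-concordant barriers}\label{sec:barrier}

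We use the same definition as~\cite{AGV22}, that of Renegar~\cite{Ren01}. Let $f\colon\interior\Pcal\to\R$ be a $C^2$ function with positive definite Hessian, and let $\|v\|_x:=\langle v,\nabla^2f(x)v\rangle^{1/2}$. The function $f$ is a \emph{$\vartheta$-self-concordant barrier} if, for all $x\in\interior\Pcal$, all $v\neq0$ and all $h$ with $\|h\|_x<1$, we have $x+h\in\interior\Pcal$ and
\begin{gather}
1-\|h\|_x\leq\frac{\|v\|_{x+h}}{\|v\|_x}\leq\frac1{1-\|h\|_x}\,,\label{eq:sc}\\
\langle\nabla f(x),v\rangle^2\leq\vartheta\,\|v\|_x^2\,.\label{eq:theta}
\end{gather}
Condition~\eqref{eq:theta} says that the complexity value of $f$ is at most $\vartheta$. As $\Pcal$ is closed, it contains the points $x\pm v/\|v\|_x$. These points are therefore nonnegative, which means that
\begin{equation}\label{eq:dikin}
|v_i|\leq\|v\|_x\,x_i\qquad\text{for all } i\in[n]\,.
\end{equation}

The point $\Ccal(\eta)$ is the minimizer of $\eta x_n+f(x)$. For $0<\mlow<1<\mupp$, the \emph{multiplicative neighborhood} of the central path is
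\[
\Mcal:=\bigl\{x\in\Pcal : \mlow\,\Ccal(\eta)\leq x\leq\mupp\,\Ccal(\eta)\enspace\text{for some }\eta>0\bigr\}\,.
\]
Its points have positive entries. Up to a fixed factor, each of them dominates all the feasible points that are at least as good. The proof is the textbook argument for bounding a convex set by an ellipsoid; compare~\cite[Theorem~2.3.4]{Ren01}.

\begin{proposition}\label{prop:dominant}
Let $K:=(3\vartheta+2)\,\mupp/\mlow$. If $x\in\Mcal$, $y\in\Pcal$ and $y_n\leq x_n$, then $y\leq Kx$.
\end{proposition}

\begin{proof}
Let $z=\Ccal(\eta)$ satisfy $\mlow z\leq x\leq\mupp z$. Since $0\in\Pcal$, the point $y':=y/\mupp$ belongs to $\Pcal$, and $y'_n\leq z_n$. We claim that $R:=\|y'-z\|_z$ is at most $3\vartheta+1$.

We may assume that $R>1$. Let $h:=(y'-z)/R$ and $\phi(s):=f(z+sh)$ for $0\leq s<R$. The optimality of $z$ gives $\phi'(0)=-\eta h_n\geq0$. By~\eqref{eq:sc}, we have $\phi''(s)\geq(1-s)^2$ on $[0,1)$, so that $\phi'\geq1/3$ on $[1,R)$. On the latter interval, \eqref{eq:theta} gives $(-1/\phi')'=\phi''/(\phi')^2\geq1/\vartheta$. Hence
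\[
\frac{s-1}{\vartheta}\leq\frac1{\phi'(1)}-\frac1{\phi'(s)}\leq3\qquad\text{for } 1\leq s<R\,,
\]
and the claim follows. By~\eqref{eq:dikin}, we get $y'\leq(1+R)z\leq(3\vartheta+2)x/\mlow$.
\end{proof}

\section{A lower bound on the number of segments}\label{sec:lower}

Set $w_i:=t^{u_i}$. Since $u_1=1/2$ and $u_{i+1}=2u_i+1$, we have
\[
w_1=\sqrt t\,,\qquad w_{i+1}=t\,w_i^2\,.
\]
In this section, $D$ is a number with $2\leq D<\sqrt t$, and $p_i,q_i$ ($i\in[n]$) are any affine functions on $\R^n$ such that
\begin{equation}\label{eq:sum}
w_iq_i=(p_{i+1}+q_{i+1})/t\qquad\text{for all } i<n\,.
\end{equation}
For $i<n$, we set $\mu_i:=\min(p_{i+1},\,q_{i+1},\,w_iq_i)$. We call a point $x$ \emph{tight} if all the numbers $p_i(x),q_i(x)$ are positive and
\begin{equation}\label{eq:tight}
p_i(x)\leq\mu_i(x)\leq\frac D2\,p_i(x)\qquad\text{for all } i<n\,.
\end{equation}
The function that attains the minimum $\mu_i$ depends on the point. At the cost of a factor $2$, a single function serves for a whole segment.

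\begin{lemma}\label{lemma:segment}
Let $i<n$, and let $[x,x']$ be a segment of tight points. There is $\ell\in\{p_{i+1},q_{i+1},w_iq_i\}$ such that $\ell\leq Dp_i$ everywhere on $[x,x']$.
\end{lemma}

\begin{proof}
Consider the point
\[
z:=\frac{p_i(x')\,x+p_i(x)\,x'}{p_i(x)+p_i(x')}\in[x,x']\,.
\]
We have $p_i(z)=2p_i(x)p_i(x')/(p_i(x)+p_i(x'))$, so every affine function $\ell$ satisfies
\[
\frac{\ell(x)}{p_i(x)}+\frac{\ell(x')}{p_i(x')}=2\,\frac{\ell(z)}{p_i(z)}\,.
\]
Choose $\ell$ among the three functions so that $\ell(z)=\mu_i(z)$. The right-hand side is at most $D$, and both terms on the left are positive. Thus the affine inequality $\ell\leq Dp_i$ holds at $x$ and at $x'$, and hence between them.
\end{proof}

We say that a point $x$ is
\[
\text{\emph{$i$-low} if}\enspace w_ip_i(x)\leq Dq_i(x)\,,\qquad\qquad
\text{\emph{$i$-high} if}\enspace w_iq_i(x)\leq Dp_i(x)\,.
\]

\begin{theorem}\label{th:doubling}
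Let $i\in[n]$. If a polygonal curve $(x^0,\dots,x^N)$ consists of tight points, and one of its ends is $i$-low while the other is $i$-high, then $N\geq2^i-1$.
\end{theorem}

\begin{proof}
Since $D<w_1\leq w_i$, we have $p_i<q_i$ at the $i$-low end and $p_i>q_i$ at the $i$-high end. So $N\geq1$, and some segment of the curve contains a point where $p_i=q_i$. In particular, the theorem holds for $i=1$. Assume that it holds for some $i<n$, and consider a curve as in the statement for the index $i+1$.

\emph{Both ends are $i$-low.} Each end is $(i+1)$-low or $(i+1)$-high. In either case, by~\eqref{eq:tight} and~\eqref{eq:sum}, we have at this end
\[
w_{i+1}\,p_i\leq w_{i+1}\min(p_{i+1},q_{i+1})\leq D\,(p_{i+1}+q_{i+1})=D\,t\,w_iq_i\,.
\]
Dividing by $tw_i$ gives $w_ip_i\leq Dq_i$.

\emph{Some segment is entirely $i$-high.} As observed above, a segment $[x^{k-1},x^k]$ contains a point $z$ at which $p_{i+1}$ and $q_{i+1}$ take the same value $a>0$. By~\eqref{eq:tight}, \eqref{eq:sum} and $t>D^2\geq2D$, we have
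\[
Dp_i(z)\leq Dw_iq_i(z)=2Da/t<a\,.
\]
The function $\ell$ that Lemma~\ref{lemma:segment} provides for this segment is therefore neither $p_{i+1}$ nor $q_{i+1}$. So it is $w_iq_i$, which means that every point of $[x^{k-1},x^k]$ is $i$-high.

The induction hypothesis now applies to both $(x^0,\dots,x^{k-1})$ and $(x^k,\dots,x^N)$. We obtain $N\geq(2^i-1)+1+(2^i-1)=2^{i+1}-1$.
\end{proof}

\section{Application to the linear program~\eqref{eq:cex}}\label{sec:cex}

We choose $p_n(x):=1$ and $q_n(x):=w_nx_n$, and, for $i<n$,
\[
p_i(x):=x_i\,,\qquad q_i(x):=w_i\Bigl(x_n+\sum_{j=i+1}^{n}\frac{p_j(x)}{w_j}\Bigr)\,.
\]
Then $q_i/w_i=(p_{i+1}+q_{i+1})/w_{i+1}$ for all $i<n$, and multiplying by $w_i^2$ gives~\eqref{eq:sum}. Moreover, $q_i/w_i$ is the right-hand side of the $i$th constraint of~\eqref{eq:cex}. After multiplying this constraint by $w_i$, we see that $\Pcal$ is defined by
\begin{gather}
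x_1+\dots+x_{k-1}+x_k/w_k\leq q_k(x)\qquad(1\leq k<n)\,,\label{eq:a}\\
x_1+\dots+x_n\leq1\,,\label{eq:b}\\
0\leq x_1\leq\dots\leq x_{n-1}\leq w_nx_n\,.\label{eq:c}
\end{gather}
The next lemma supplies the point $y$ to which we shall apply Proposition~\ref{prop:dominant}.

\begin{lemma}\label{lemma:test}
Let $x\in\Pcal$ and $i<n$. Then $x_i\leq\mu_i(x)$, and there is $y\in\Pcal$ such that $y_n\leq x_n$ and $y_i=\mu_i(x)/n$.
\end{lemma}

\begin{proof}
Taking $k=i$ in~\eqref{eq:a} gives $x_i\leq w_iq_i(x)$. If $i<n-1$, then $x_i\leq p_{i+1}(x)$ by~\eqref{eq:c}, and $x_i\leq q_{i+1}(x)$ by~\eqref{eq:a} with $k=i+1$. If $i=n-1$, these two bounds follow from~\eqref{eq:b} and~\eqref{eq:c} respectively. Thus $x_i\leq\mu:=\mu_i(x)$.

Define the nonnegative vector $y$ by
\[
y_j:=0\enspace\text{for } j<i\,,\qquad y_i:=\frac\mu n\,,\qquad y_j:=\frac{j-1}n\,x_j\enspace\text{for } j>i\,.
\]
Only its feasibility remains to be checked. Since $\mu\leq p_{i+1}(x)\leq1$, its entries sum to at most $\frac1n+\frac{n-1}n$, which gives~\eqref{eq:b}. The weights $\frac{j-1}n$, $j>i$, are increasing and at least $\frac1n$. Hence $y$ inherits~\eqref{eq:c} from $x$, where for the upper bound on $y_i$ we use $\mu\leq x_{i+1}$ if $i<n-1$, and $\mu\leq w_nx_n$ if $i=n-1$.

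Finally, consider~\eqref{eq:a} at $y$. For $k<i$, its left-hand side is zero and its right-hand side is positive. For $i\leq k<n$, the term in $y_i$ is at most $q_k(x)/n$, because
\[
\mu/w_i\leq q_i(x)\,,\qquad \mu\leq q_{i+1}(x)\,,\qquad \mu\leq x_{i+1}\leq q_k(x)\enspace\text{if } k>i+1\,,
\]
the last inequality coming from~\eqref{eq:a} at $x$. Each other term on the left is at most $\frac{k-1}n$ times its value at $x$. So the left-hand side at $y$ is at most
\[
\frac1n\,q_k(x)+\frac{k-1}n\,q_k(x)=\frac kn\,q_k(x)\leq q_k(y)\,.
\]
The last step holds because $q_k$ has nonnegative coefficients and constant term, and involves only indices $j>k$, for which $y_j\geq\frac kn x_j$.
\end{proof}

We can now state and prove the precise form of Theorem~\ref{th:intro}.

\begin{theorem}\label{th:main}
Let $f$ be a $\vartheta$-self-concordant barrier over $\interior\Pcal$, let $0<\mlow<1<\mupp$, and suppose that
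\[
D\geq2n(3\vartheta+2)\,\mupp/\mlow\qquad\text{and}\qquad t>D^2\,.
\]
Every polygonal curve $(x^0,\dots,x^N)$ contained in the neighborhood $\Mcal$ of the central path of~\eqref{eq:cex}, and such that $x^0_n\geq1/D$ and $x^N_n\leq D\,t^{-2u_n}$, has $N\geq2^n-1$ segments.
\end{theorem}

\begin{proof}
Let $x\in\Mcal$. Its entries are positive, and so are all the $p_i(x)$ and $q_i(x)$. For $i<n$, Lemma~\ref{lemma:test} and Proposition~\ref{prop:dominant} give
\[
x_i\leq\mu_i(x)=ny_i\leq nKx_i\leq\frac D2\,x_i\,.
\]
Thus every point of the curve is tight. The two conditions on the objective value say exactly that $x^0$ is $n$-low and that $x^N$ is $n$-high. We conclude by Theorem~\ref{th:doubling}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:intro}]
As in~\cite{AGV22}, the barrier may depend on $t$, whereas $\vartheta$, $\mlow$, $\mupp$ and a lower bound $v>0$ on the initial objective value do not. Take $D:=\max(2nK,1/v)$. Then Theorem~\ref{th:main} applies to the trajectory for every $t>D^2$. Lastly, the input contains the coefficient $t^{u_n}$, so that $L\geq u_n\log_2t$ and $2^{-2L}\leq t^{-2u_n}$.
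\end{proof}

\section{Conclusion}

The barrier enters the proof only through the conclusion of Proposition~\ref{prop:dominant}, which is used at one point at a time. The lower bound therefore persists if the method changes its barrier along the way, as long as $\vartheta$, $\mlow$ and $\mupp$ stay the same. It also allows $K$ to grow with $t$, provided that $2nK<\sqrt t$. To solve~\eqref{eq:cex} with fewer straight steps through the interior, an algorithm has to visit points at which some coordinate is far smaller than the current objective value permits.

\appendix

\section{Other neighborhoods of the central path}

Let $f_\eta(x):=\eta x_n+f(x)$. The short-step, long-step and predictor-corrector methods of~\cite{Ren01} are reviewed in~\cite[\S4.1]{AGV22}. There, closeness to $\Ccal(\eta)$ is expressed by a bound either on $f_\eta(x)-f_\eta(\Ccal(\eta))$ or on the Newton step of $f_\eta$, and both conditions are shown to imply a multiplicative bound. For completeness, we prove these implications. Part~(i) is the argument of~\cite{AGV22}, applied to one coordinate at a time.

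\begin{lemma}
Let $\eta>0$, $z:=\Ccal(\eta)$ and $x\in\interior\Pcal$.
\begin{enumerate}
\item[(i)] If $f_\eta(x)-f_\eta(z)\leq M$, then $e^{-M-1}z\leq x\leq(2M+2)z$.
\item[(ii)] If $\|\nabla^2f(x)^{-1}\nabla f_\eta(x)\|_x\leq1/4$, then $f_\eta(x)-f_\eta(z)\leq1/4$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Fix $i\in[n]$, and let $r:=x_i/z_i$ and $\phi(s):=f_\eta(z+s(x-z))$ for $0\leq s\leq1$. Then $\phi'(0)=0$, and~\eqref{eq:dikin} gives $\phi''(s)\geq(r-1)^2/(1+s(r-1))^2$. Integrating twice, we get
\[
M\geq\phi(1)-\phi(0)\geq r-1-\log r\geq\max(-1-\log r,\ r/2-1)\,.
\]

(ii) Suppose that $R:=\|z-x\|_x>0$, and let $\phi(s):=f_\eta(x+s(z-x)/R)$ for $0\leq s\leq R$. This convex function is minimal at $R$, so $\phi'\leq0$. By the Cauchy--Schwarz inequality, $\phi'(0)\geq-1/4$. If $R\geq1$, then~\eqref{eq:sc} would give $\phi'(1)\geq-1/4+1/3>0$. Hence $R<1$, and by convexity $\phi(0)-\phi(R)\leq-R\,\phi'(0)\leq1/4$.
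\end{proof}

\end{document}
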